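# On the total iteration count of high-order multilevel optimization methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel adaptive regularization method of order $q$, due to Calandra, Gratton, Riccietti and Vasseur, finds an $\epsilon$-stationary point in $O(\epsilon^{-(q+1)/q})$ iterations on the highest level. We determine its worst-case complexity when the iterations on all $\ell$ levels are counted. If the lower level problems are solved to an absolute tolerance of order $\epsilon$, the complexity is $\Theta(\epsilon^{-\ell(q+1)/q})$, so the exponent is multiplied by the number of levels. This happens in fixed dimension and with all Taylor subproblems solved globally. If a relative stopping test is added, each further level costs a factor $\log(1/\epsilon)$ for $q\le2$ and a factor $\epsilon^{-(q-2)/q}$ for $q\ge3$. These factors are also sharp. The loss comes entirely from rejected recursive steps. We remove it with a parameter-free budget rule, which gives $O(\epsilon^{-(q+1)/q})$ iterations in total while still allowing long lower level minimizations.

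## 1 Introduction

We ask how many iterations a high-order multilevel method performs when every level is counted. A multilevel method moves work to the lower levels, so a bound for the highest level alone does not say whether any work has been saved.

Adaptive regularization with Taylor models of order $q$ needs $O(\epsilon^{-(q+1)/q})$ iterations to reduce the gradient norm below $\epsilon$ [3], and this order cannot be improved [5, 6]. Calandra, Gratton, Riccietti and Vasseur [4] introduced a multilevel version, MAR$q$. A step may be computed by applying the method recursively to a cheaper function, corrected so that it agrees with the objective up to order $q$. They obtain the same bound for the iterations on the highest level, treating a whole recursive call as one iteration. Their analysis is restricted to two levels, as are those of the later stochastic and Riemannian variants [9, 10]. They also remark that the recursion pattern is hard to predict when each call runs until its gradient is small, which they call free form recursion.

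For multilevel trust-region methods, Gratton, Sartenaer and Toint [8] bound the successful Taylor iterations at any level by $O(\epsilon^{-2})$; see [2] for a nonsmooth extension. The argument charges each iteration to a decrease of the objective. It can therefore account only for iterations whose outcome is accepted on all the levels above. The method of [7] has no acceptance test and prescribes a maximal number of iterations for each call.

**Our contributions.** For MAR$q$ with free form recursion on $\ell$ levels, we prove the following matching upper and lower bounds (Theorems 2 and 3).

| A lower level call stops at | Order | Worst-case total number of iterations |
|---|---|---|
| an absolute tolerance | $q\ge1$ | $\Theta(\epsilon^{-\ell(q+1)/q})$ |
| an absolute or a relative tolerance | $q\le2$ | $\Theta(\epsilon^{-(q+1)/q}\log^{\ell-1}(1/\epsilon))$ |
| an absolute or a relative tolerance | $q\ge3$ | $\Theta(\epsilon^{-(q+1+(\ell-1)(q-2))/q})$ |

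The experiments in [4] use $q=2$, four levels and an absolute tolerance. The worst case of that configuration is $\epsilon^{-6}$, against $\epsilon^{-3/2}$ for one level. No fixed ratio between the costs of the levels can compensate for this. For $q\ge2$, a count of order $\epsilon^{-(\ell-1)(q+1)/q}$ is possible even when every function in the hierarchy is strongly convex (Corollary 1).

We also show that only $O(\epsilon^{-(q+1)/q})$ Taylor steps contribute to the final iterate, however the calls are stopped (Theorem 1). A simple safeguard makes the total count proportional to this number (Theorem 4). We are not aware of earlier sharp bounds for free form recursion that include the rejected calls.

Section 2 recalls the method. Section 3 contains the upper bounds, Section 4 the examples and Section 5 the safeguard. An interpolation lemma is proved in the appendix.

## 2 High-order multilevel optimization methods

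### 2.1 Preliminaries and notations

Fix $q\ge1$ and put $p=q+1$. We are given functions $f^l:\mathbb R^{n_l}\to\mathbb R$ for $1\le l\le\ell$. We wish to minimize $f=f^\ell$ starting from $x_0$, and we set $\Delta=f(x_0)-\inf f$. Norms are Euclidean, or induced by the Euclidean norm.

**Assumption 1.** The restrictions $R_l:\mathbb R^{n_l}\to\mathbb R^{n_{l-1}}$ satisfy $\|R_l\|\le\kappa_R$, and the prolongations are $P_l=R_l^T$.

**Assumption 2.** Each $f^l$ is of class $C^q$ and bounded below, and $\nabla^qf^l$ is $L$-Lipschitz.

These hypotheses are as in [4]. Among our upper bounds, only Theorem 2 needs the next one.

**Assumption 3.** $\|\nabla^if^l\|\le L$ for $1\le i\le q$ and all $l$.

The letters $c,C$, and the constants hidden in $O(\cdot)$, may depend on $q,\ell,L,\kappa_R$ and on the parameters of the algorithm. They never depend on $\epsilon$ or on the dimensions.

We write $T_qg(x,s)$ for the Taylor polynomial of order $q$ of $g(x+s)$ at $x$. If $\nabla^qg$ is $L_g$-Lipschitz, then

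$$|g(x+s)-T_qg(x,s)|\le L_g\|s\|^p,\qquad \|\nabla g(x+s)-\nabla_sT_qg(x,s)\|\le L_g\|s\|^q.\tag{1}$$

The function $\|\cdot\|^p$ has zero Taylor polynomial at the origin. Its $q$-th derivative is Lipschitz, with a constant depending only on $q$ [11].

### 2.2 The lower level model

Let $h$ be the function being minimized on level $l$, let $x_k$ be the current iterate, and put $y_0=R_lx_k$. The coherent model of [4] and its regularization are

$$\begin{aligned}m_k(y_0+u)&=f^{l-1}(y_0+u)-T_qf^{l-1}(y_0,u)+T_qh(x_k,P_lu),\\ h_k^-(y_0+u)&=m_k(y_0+u)+\tfrac{\lambda_k}{p}\|u\|^p.\end{aligned}\tag{2}$$

As in Sections 3.3 and 4 of [4], it is $h_k^-$ that is minimized on the lower level; $m_k$ alone may be unbounded below. Recursion is allowed when

$$\|R_l\nabla h(x_k)\|\ge\kappa\|\nabla h(x_k)\|\quad\text{and}\quad\|R_l\nabla h(x_k)\|>\epsilon_{l-1}.\tag{3}$$

Here $\kappa\in(0,1)$. The tolerances satisfy $\epsilon_\ell=\epsilon$ and $\omega\epsilon\le\epsilon_l\le\epsilon$, for a fixed $\omega\in(0,1]$.

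### 2.3 Step computation and termination

The highest level stops when $\|\nabla f(x_k)\|\le\epsilon$. A lower level call started at $x_0$ stops when

$$\|\nabla h(x_k)\|\le\max\{\epsilon_l,\ \theta\|x_k-x_0\|^q\}.\tag{4}$$

The choice $\theta=0$ gives the absolute test of the pseudocode and experiments in [4]. A choice $\theta>0$ adds the relative test used in their analysis.

The remaining parameters are $0<\eta_1\le\eta_2<1$, $0<\gamma_2\le\gamma_1<1<\gamma_3$, $\theta_T\ge0$ and $\lambda_0\ge\lambda_{\min}>0$.

**Algorithm 1: MAR$q(l,h,x_0,\lambda_0)$.** For $k=0,1,\dots$:

1. **Termination.** If the stopping test holds, return $x_k$.
2. **Model choice.** If $l>1$ and (3) holds, choose Step 3 or Step 4. Otherwise use Step 3.
3. **Taylor step.** Let $M_k(s)=T_qh(x_k,s)+\frac{\lambda_k}{p}\|s\|^p$. Find $s_k$ with $M_k(s_k)<M_k(0)$ and $\|\nabla M_k(s_k)\|\le\theta_T\|s_k\|^q$. Set $u_k=s_k$ and $pred_k=h(x_k)-T_qh(x_k,s_k)$. Go to Step 5.
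4. **Recursive step.** Compute $y_*=\mathrm{MAR}q(l-1,h_k^-,y_0,\lambda_k)$. Set $u_k=y_*-y_0$, $s_k=P_lu_k$ and $pred_k=m_k(y_0)-m_k(y_*)$.
5. **Acceptance.** Set $ared_k=h(x_k)-h(x_k+s_k)$ and $\rho_k=ared_k/pred_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
6. **Update.** Set $\lambda_{k+1}$ to $\max\{\lambda_{\min},\gamma_2\lambda_k\}$ if $\rho_k\ge\eta_2$, to $\max\{\lambda_{\min},\gamma_1\lambda_k\}$ if $\eta_1\le\rho_k<\eta_2$, and to $\gamma_3\lambda_k$ otherwise.

We denote by $N_l$ the number of iterations on level $l$, summed over all calls. A Taylor step is *retained* if its own iteration and all the recursive iterations containing it are successful.

## 3 Complexity theory

Since $\nabla h_k^-(y_0)=R_l\nabla h(x_k)$, condition (3) prevents a lower level call from stopping before its first successful iteration. In Sections 3.1 and 3.2 we allow such a call to be interrupted at any time after that iteration.

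### 3.1 Bounds on the regularization parameter and on the new gradient

Consider a call in which the initial parameter and the Lipschitz constant of $\nabla^qh$ are at most $C$. This is true on the highest level.

By (2), $m_k(y_0+u)-h(x_k+P_lu)$ is a difference of two Taylor remainders. Both kinds of step reduce their regularized model. Hence (1) gives

$$pred_k>\tfrac{\lambda_k}{p}\|u_k\|^p,\qquad|ared_k-pred_k|\le C\|u_k\|^p.\tag{5}$$

An iteration is therefore successful once $\lambda_k$ exceeds a constant, and so $\lambda_k\le C$ throughout. It follows that $\nabla^qh_k^-$ is $C$-Lipschitz. By downward induction on the level, these bounds hold in every call.

After $a$ successful and $a'$ unsuccessful iterations we have $\lambda_{\min}\gamma_2^{a}\gamma_3^{a'}\le C$. Thus

$$a'\le C(1+a).\tag{6}$$

At a successful iteration, (5) yields $\|u_k\|^p\le C\,ared_k$. The second inequality in (1) then gives

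$$\begin{aligned}\|\nabla h(x_{k+1})\|&\le C\,ared_k^{q/p}&&\text{(Taylor step)},\\ \|R_l\nabla h(x_{k+1})-\nabla h_k^-(y_*)\|&\le C\,ared_k^{q/p}&&\text{(recursive step)}.\end{aligned}\tag{7}$$

In the recursive case we also have

$$h_k^-(y_0)-h_k^-(y_*)\le pred_k\le ared_k/\eta_1.\tag{8}$$

### 3.2 The number of retained steps

A recursive step controls only the restricted gradient at the new point, where (3) may fail. Its decrease can therefore be very small. The next lemma shows that this cannot happen many times in a row.

**Lemma 1.** *Among any $l+1$ consecutive successful iterations of a call on level $l$, at least one satisfies $ared_k>c_l\epsilon^{p/q}$, for a constant $c_l>0$.*

*Proof.* Call a successful iteration *small* if $ared_k\le c_l\epsilon^{p/q}$. For $a\le l$, let $R^a=R_{a+1}\cdots R_l$ be the restriction to level $a$, with $R^l=I$. We prove two claims by induction on $l$.

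(i) Each small iteration can be given an index $a\le l$ such that
$$\|R^a\nabla h(x_k)\|>\omega\epsilon,\qquad\|R^a\nabla h(x_{k+1})\|\le C\,ared_k^{q/p},$$
with $C$ independent of $c_l$.

(ii) If two consecutive successful iterations are small, the second has the larger index.

For a Taylor iteration, (i) holds with $a=l$ by (7).

For a recursive iteration, require $c_l\le\eta_1c_{l-1}$. By (8), all successful iterations of the lower level call are then small. Let $a$ be the index of the first and $a'\ge a$ the index of the last. The first inequality in (i) follows from $\nabla h_k^-(y_0)=R_l\nabla h(x_k)$. The restriction of $\nabla h_k^-(y_*)$ to level $a'$ is $O(ared_k^{q/p})$, and hence so is its restriction to level $a$. Together with (7), this proves the second inequality.

If (ii) failed, restricting further in (i) would give $\omega\epsilon<Cc_l^{q/p}\epsilon$. This is impossible for small $c_l$. Since only $l$ indices exist, the lemma follows. ∎

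By Lemma 1 and (6), a call that decreases its objective by $D$ performs at most

$$C(1+D\epsilon^{-p/q})\tag{9}$$

iterations on its own level. Every $h_k^-$ is bounded below, so all calls terminate, by upward induction on the level.

Let $U$ be the number of Taylor steps retained by a call. A successful Taylor iteration contributes $1$ to it, and a successful recursive iteration contributes the value of $U$ for the lower level call. We claim that $U$ also satisfies a bound of the form (9). Indeed, by induction and (8), each successful iteration contributes at most $C(1+ared_k\,\epsilon^{-p/q})$. Summing and using (9) proves the claim, and with it the following result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then Algorithm 1 terminates, and both $N_\ell$ and the number of retained Taylor steps are at most $C(1+\Delta\epsilon^{-(q+1)/q})$. This remains true if lower level calls are interrupted at arbitrary times after their first successful iteration.*

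### 3.3 Worst-case complexity over all levels

We now return to the stopping test (4) and add Assumption 3. We bound the length of a single lower level call, whether or not its result is accepted.

Suppose that the derivatives of $h$ of orders $1,\dots,q$ are bounded by $C$ at the iterates, as they are on the highest level. By (2),

$$h_k^-(y_0+u)-h_k^-(y_0)\ge c\|u\|^p-C(\|u\|+\|u\|^q).$$

The lower level iterates therefore stay in a ball of radius $C$ around $y_0$, and the call decreases $h_k^-$ by at most $C$. The derivatives of $h_k^-$ of orders $1,\dots,q$ are bounded by $C$ on that ball, so the argument passes to all lower levels. By (9), every lower level call has at most $C\epsilon^{-p/q}$ iterations when $\epsilon\le1$.

For $\theta>0$ we can do much better. Let $z_0,\dots,z_J$ be the distinct iterates of a call on level $l<\ell$, and put

$$\delta_j=h(z_{j-1})-h(z_j),\qquad t_j=\|\nabla h(z_j)\|^{1/q}.$$

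Since (4) fails for $j<J$,

$$c\epsilon^{1/q}\le t_j\le C,\qquad\|z_j-z_0\|\le Ct_j.\tag{10}$$

Call an index $j\in\{1,\dots,J-1\}$ *regular* if $t_j^p\le C\delta_j$, for a sufficiently large fixed $C$. Any $l+2$ consecutive indices in this range contain a regular one. To see this, use Lemma 1 to choose $j$ among the first $l+1$ with $\delta_j\ge c\epsilon^{p/q}$. If $z_j$ or $z_{j+1}$ is reached by a Taylor step, the corresponding index is regular by (7). Otherwise both steps are recursive. Then (3) holds at $z_j$, and (4) and (7) give

$$\kappa t_j^q\le\|R_l\nabla h(z_j)\|\le\epsilon+C\delta_j^{q/p}\le C\delta_j^{q/p}.$$

It therefore suffices to count the regular indices. For a power of two $t$, let $n(t)$ be the number of them with $t/2<t_j\le t$. Let $i$ and $j$ be the first and last of these, and put $v=z_j-z_i$. Then $\|v\|\le Ct$ by (10), and

$$c\,(n(t)-1)\,t^p\le h(z_i)-h(z_j).$$

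If $q=1$, the right-hand side is at most $Ct^2$ by (1). If $q\ge2$, the Hessian of $h$ is $C$-Lipschitz on the ball containing the iterates. The trapezoidal rule then gives

$$h(z_i)-h(z_j)\le\tfrac12\big|\langle\nabla h(z_i)+\nabla h(z_j),v\rangle\big|+C\|v\|^3\le C(t^p+t^3).$$

Thus $n(t)\le C$ for $q\le2$, and $n(t)\le Ct^{2-q}$ for $q\ge3$. We sum over the scales allowed by (10) and use (6). For $\epsilon\le1/2$, every lower level call then has at most $C\Lambda$ iterations on its own level, where

$$\Lambda=\begin{cases}\epsilon^{-(q+1)/q}&\text{in case (a): }\theta=0,\\ \log(1/\epsilon)&\text{in case (b): }\theta>0,\ q\le2,\\ \epsilon^{-(q-2)/q}&\text{in case (c): }\theta>0,\ q\ge3.\end{cases}$$

Each iteration starts at most one call, so Theorem 1 leads to the following bound.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\epsilon\le1/2$. Every run of Algorithm 1 satisfies*
$$N_l\le C\,(1+\Delta\epsilon^{-(q+1)/q})\,\Lambda^{\ell-l},\qquad1\le l\le\ell.$$

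**Remark 1.** The power of $\epsilon$ in case (c) requires growing dimension. By Yomdin's theorem [14], the values of a polynomial of degree $q$ in $n$ variables, at those points of a ball of radius $t$ where its gradient norm is at most $g$, are covered by $C(n,q)$ intervals of length $gt$. Apply this to $T_qh(z_0,\cdot)$ and use (1). The values $h(z_j)$ counted by $n(t)$ then lie in $C(n_l,q)$ intervals of length $Ct^p$, and they are $ct^p$ apart. Hence, for $\theta>0$ and any $q$, one may take $\Lambda=\log(1/\epsilon)$ if the constant is allowed to depend on the dimensions.

## 4 Examples of slow recursion

We now show that Theorem 2 is sharp. As in the one-level examples of [6], we prescribe the iterates and their Taylor polynomials, and then interpolate. Here the examples must be nested, and each must stay in a bounded region because the lower level models are regularized. For the latter purpose we use Whitney's idea of a function that is not constant on a curve of critical points [13].

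**Theorem 3.** *Fix $q$, $\ell$ and the parameters of Algorithm 1. There are $L,c>0$ such that, for every sufficiently small $\epsilon$, some hierarchy has the following properties.*

1. *Assumptions 1–3 hold and $\Delta\le L$. The $R_l$ are coordinate projections, and $f^{l-1}=f^l\circ P_l$.*
2. *There is a run that recurses whenever (3) holds, whose Taylor steps satisfy $\nabla M_k(s_k)=0$, and for which*
$$N_l\ge c\,\epsilon^{-(q+1)/q}\Lambda^{\ell-l},\qquad1\le l\le\ell.$$
3. *In cases (a) and (b), each Taylor step is the unique global minimizer of $M_k$. In case (a), the dimensions depend only on $q$ and $\ell$.*

The mechanism is as follows. Every few iterations, the regularization parameter returns to $\lambda_{\min}$ and a long call is made, whose result is rejected. The call is repeated with parameter $\gamma_3\lambda_{\min}$, and this time it returns a short step that is accepted. Inside each long call the same pattern repeats one level down. The proof occupies Sections 4.1–4.3.

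### 4.1 The iterates

Assouad's embedding theorem [1] provides an integer $n_*$ and a constant $C_0\ge2$, depending only on $p$, and a curve $\sigma:[0,1]\to\mathbb R^{n_*}$ with $\sigma(0)=0$ and

$$|a-b|^{1/p}\le\|\sigma(a)-\sigma(b)\|\le C_0|a-b|^{1/p}.$$

Prescribe at $\sigma(a)$ the value $-a$ and zero derivatives of orders $1,\dots,q$. The first inequality is the compatibility condition of Whitney's extension theorem [12, Ch. VI, Theorem 4] for these data. They are therefore attained by a function $\psi\in C^q(\mathbb R^{n_*})$ with Lipschitz $q$-th derivative.

Write $\lambda=\lambda_{\min}$ and $\nu=\gamma_3^{-1/q}$. Choose an integer $k_0\ge1$ and a number $0<\mu<\min\{\kappa,1/2\}$ such that

$$\gamma_2^{k_0}\max\{\lambda_0,\gamma_3\lambda\}\le\lambda,\qquad\theta(2\mu)^q<\lambda.$$

Put $A=2/\mu^2$. Put $\Gamma=\theta(3/\mu)^q$ in case (c), and $\Gamma=0$ otherwise. Define $r$ by $\lambda(\mu^\ell r)^q=2\epsilon$. A further constant $B$ will be fixed in Section 4.3.

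A *track* of small size $\tau$ consists of points $w_0=0,w_1,\dots,w_J$, scales $t_0,\dots,t_J$, a function $\phi$ and a polynomial $\pi$. We use two types.

*Type I.* The space is $\mathbb Re_1\oplus\mathbb R^{n_*}$. Set $J=\lfloor\tau^{-p}\rfloor$, $t_j=\tau$, and
$$w_j=\tau e_1+\sigma((j-1)\tau^p)\quad(1\le j\le J).$$
Let $\phi$ be $\psi$ applied to the second component, and let $\pi=0$.

*Type II.* Let $I=\max\{1,\lfloor\tau^{2-q}\rfloor\}$, and let $e_0,\dots,e_I$ be orthonormal. Set
$$w_j=\tau e_j\quad(1\le j\le I),\qquad w_{I+i}=w_I+\tau(A+\dots+A^i)e_0\quad(i\ge1).$$
The track ends at the first index $J$ with $\|w_J\|\ge1$. The scales are $t_j=\tau$ for $j<I$, and $t_{I+i}=\tau A^{i+1}$ for $i\ge0$. Let $\phi=0$ and
$$\pi(w)=-\tau^{q-2}\sum_{j=2}^I(j-1)\big(3\tau\langle w,e_j\rangle^2-2\langle w,e_j\rangle^3\big).$$
Then $\pi(\tau e_j)=-(j-1)\tau^p$ for $1\le j\le I$. The coefficient tensors of $\pi$ are bounded, because $(j-1)\tau^{q-2}\le1$. If $q\le2$, then $I=1$ and $\pi=0$.

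Both types have the following properties, directly from the definitions.

- **(P1)** $w_1=\tau e_1$ and $t_j\le\|w_{j+1}-w_j\|\le C_0t_j$. All $\|w_j\|$ and $t_j$ are at most $C$, and $\|w_J\|\ge1/2$.
- **(P2)** At each $w_j$ and at $\nu w_1$, we have $\nabla\pi=0$ and $\nabla^i\phi=0$ for $1\le i\le q$. Both functions vanish at $0$ and at $\nu w_1$.
- **(P3)** $0\le\pi(w_j)-\pi(w_{j+1})\le t_j^p$ and $|\pi(w_j)|\le\tau^3$. Moreover, $\phi(w_j)+\pi(w_j)=-\sum_{i<j}t_i^p+O(t_j^p)$.

Level $\ell$ receives one track of type I and size $r$. Each level $l<\ell$ receives one track for each size in

$$S_l=\{\mu^{\ell-l}rA^i:0\le i\le K\}.$$

These tracks are of type I in case (a) and of type II otherwise. We take $K=\lfloor\frac12\log_A(1/r)\rfloor$ in case (b), and $K=0$ otherwise. All sizes lie between $\mu^\ell r$ and $\sqrt r$.

Let $W_l$ be the orthogonal sum of the spaces of the tracks on level $l$ and of one further line, spanned by a unit vector $e_*^l$. Let $\phi_l$ and $\pi_l$ be the functions of the track on that level. When a level has several tracks, both functions are zero.

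The space of level $l$ is $X_l=W_1\oplus\dots\oplus W_l$. We write its points as $x=(y,w)\in X_{l-1}\oplus W_l$, and set $R_lx=y$ and $\Pi_l=\pi_1+\dots+\pi_l$.

An index $j$ of a track on level $l\ge2$ is a *calling index* if $0<j<J$, $k_0$ divides $j$, and $\mu t_j\in S_{l-1}$. In that case, $\bar u_j\in X_{l-1}$ denotes the point $w_1$ of the lower level track of size $\mu t_j$.

The *intended run* along a track visits $(0,w_0),\dots,(0,w_J)$.

- At an ordinary index, it moves to the next point by a Taylor step.
- At a calling index, it makes one unsuccessful recursive iteration. It then moves to $(\nu\bar u_j,w_j)$ by a second recursive iteration, and to $(0,w_{j+1})$ by a Taylor step.

The run starts with parameter $\lambda_0$ on level $\ell$, and with $\lambda$ on the other levels. Every accepted step has $\rho_k\ge\eta_2$. This determines the parameter $\hat\lambda$ on arrival at each point. By the choice of $k_0$, we have $\hat\lambda=\lambda$ at $(0,w_j)$ for every calling index $j$.

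### 4.2 The functions

For a nonzero $s\in X_l$ orthogonal to $e_*^l$, define

$$E^l_{s,\hat\lambda}(d)=-\hat\lambda\|s\|^{q-1}\langle s,d\rangle+\Gamma\|s\|^q\langle e^l_*,d\rangle(1-\xi)(1-\xi/\nu),\qquad\xi=\frac{\langle s,d\rangle}{\|s\|^2}.$$

This is a polynomial of degree at most $q$. Its second term enlarges the gradient at $d=0$, but vanishes together with its gradient at $d=s$ and at $d=\nu s$.

To each track we attach the polynomial $Q=B\Pi_l+E^l_{w_1,\hat\lambda}$, where $\hat\lambda$ is the starting parameter, and the values $v_j=-B\sum_{i<j}t_i^p$. We seek one function $H_l$ on $X_l$ such that, for every track on level $l$, the function $h=H_l+Q$ satisfies

$$T_qh(x,d)=v+B\,[\Pi_l(x+d)-\Pi_l(x)]+G(d)\tag{11}$$

at the following *marked points* of that track. In the table, $s=(0,w_{j+1})-x$.

| Marked point $x$ | $v$ | $G(d)$ |
|---|---|---|
| $(0,w_j)$, with $j<J$ ordinary | $v_j$ | $E^l_{s,\hat\lambda}(d)$ |
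| $(0,w_j)$, with $j$ calling | $v_j$ | $E^{l-1}_{\bar u_j,\lambda}(R_ld)$ |
| $(\nu\bar u_j,w_j)$, with $j$ calling | $v_j-3\lambda(\mu t_j)^p$ | $E^l_{s,\hat\lambda}(d)$ |
| $(0,w_J)$ | $v_J$ | $0$ |
| $(0,\nu w_1)$ | $-2\lambda\tau^p$ | $-(1-\nu^q)\lambda\tau^{q-1}\langle w_1,d\rangle$ |

**Lemma 2.** *For small $\epsilon$, such a function $H_l$ exists. Its Taylor polynomial at the origin is zero, $\nabla^qH_l$ is $C$-Lipschitz, and $H_l(y,w)=B\phi_l(w)$ whenever $\|y\|\ge1/2$.*

The proof is in the appendix. We run Algorithm 1 from the origin on the hierarchy

$$g^\ell=H_\ell+Q,\qquad g^l=H_l-\tfrac{\lambda}{p}\|\cdot\|^p\quad(l<\ell).$$

### 4.3 Proof of Theorem 3

We prove the following statements for every track, by induction on its level.

(i) The call on $h=H_l+Q$ follows the intended run and returns $(0,w_J)$.

(ii) For $l<\ell$, the call on $h'=h+\frac{(\gamma_3-1)\lambda}{p}\|\cdot\|^p$ with parameter $\gamma_3\lambda$ returns $(0,\nu w_1)$ after one iteration.

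*Termination.* By (P2), $\nabla h(x)=\nabla G(0)$ at the marked points. This gradient vanishes at $(0,w_J)$. At every earlier point its norm is at least $\max\{\lambda,\Gamma\}\|s\|^q$, where $s$ stands for $\bar u_j$ in the second row of the table. Since $\|s\|\ge\mu^\ell r$, the norm is at least $2\epsilon$.

It remains to check the relative test on tracks of type II. There $\|w_j\|\le t_j$ for all $j$, and $\|w_j\|\le\mu^2t_j$ for $j\ge I$. In case (c), we have $\|x\|\le2t_j$ and $\|s\|\ge\mu t_j$, so $\Gamma\|s\|^q>\theta\|x\|^q$. In case (b), we have $I=1$, and $\|x\|\le2\mu\|s\|$ in each of the first three rows. Thus $\lambda\|s\|^q>\theta\|x\|^q$. The run does not stop early.

*Model choice.* In the second row the gradient belongs to $X_{l-1}$, so (3) holds. In the first row $R_l\nabla h=0$. In the third row $\|R_l\nabla h\|\le\mu\|\nabla h\|$. Hence (3) holds exactly where recursion is intended.

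*Taylor steps.* Since $\nabla\Pi_l(x+s)=0$, formula (11) gives $\nabla M_k(s)=0$ and
$$pred_k=B[\pi_l(w_j)-\pi_l(w_{j+1})]+\hat\lambda\|s\|^p.$$
By (P3), it follows that $M_k(s)<M_k(0)$. Moreover,
$$pred_k\le(B+C)t_j^p,\qquad ared_k\ge(B-3\lambda)t_j^p,$$
with $C$ independent of $B$. We fix $B$ large enough that $\rho_k\ge\eta_2$.

For (ii), note that $h'$ and $h$ have the same Taylor polynomial $Q$ at the origin, so the first iteration is a Taylor iteration. As $\gamma_3\nu^q=1$, the regularized model is stationary and negative at $(0,\nu w_1)$, with $pred_k=\lambda\nu\tau^p$. The last row of the table gives $h'\le-\lambda\tau^p$ and $\nabla h'=0$ there. This proves (ii).

In cases (a) and (b), we have $\Pi_l=0$ and $\Gamma=0$. Every $M_k$ is then strictly convex, and its stationary point is its unique global minimizer.

*Recursive steps.* Let $j$ be a calling index. Then $R_lx=0$, where $g^{l-1}$ has zero Taylor polynomial. Let $Q'$ be the polynomial of the lower level track of size $\mu t_j$. Formulas (2) and (11) give
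$$h_k^-=v_j+H_{l-1}+Q'+\tfrac{\lambda_k-\lambda}{p}\|\cdot\|^p.$$

The first call has $\lambda_k=\lambda$. By induction it returns the endpoint $y_*$ of that track, with $\|y_*\|\ge1/2$. Hence $pred_k\ge\lambda2^{-p}/p$. On the other hand, $t_j\le\sqrt r/\mu$, so Lemma 2 and (P3) give
$$h(y_*,w_j)=B\phi_l(w_j)+Q(y_*,w_j)=v_j+O(t_j^p)+O(r^{3/2})=v_j+O(r).$$
The step is therefore rejected when $\epsilon$ is small.

The second call has $\lambda_k=\gamma_3\lambda$, and by (ii) it returns $\nu\bar u_j$. For this call,
$$pred_k=(2+\nu^p/p)\,\lambda(\mu t_j)^p\le3\lambda(\mu t_j)^p=ared_k.$$
This completes the proof of (i).

*Counting.* The highest level has at least $cr^{-p}$ calling indices. Each lower level track has at least $cr^{-p}$ points in case (a), and at least $cr^{2-q}$ in case (c). Above level 1, the same bounds hold for the number of its calling indices. Since $r$ is a constant multiple of $\epsilon^{1/q}$, this gives the stated bound in these two cases.

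In case (b), every lower level track has $J>K$. Above level 1, the calling indices of the track of size $\mu^{\ell-l}rA^i$ are the positive multiples $j$ of $k_0$ with $i+j\le K$. The call at $j$ enters the track with exponent $i+j$. One long call from the highest level therefore generates
$$\binom{\lfloor K/k_0\rfloor}{\ell-1-l}$$
long calls on level $l<\ell$. Hence $N_l\ge cr^{-p}K^{\ell-l}$, as required.

*The assumptions.* All iterates and trial points lie in a ball of radius $C$. Multiply each $g^l$ by a smooth radial cutoff that equals $1$ near this ball and vanishes outside a ball of constant radius $\bar\rho$. The run is unchanged. By Lemma 2 and the boundedness of the coefficients of $Q$, the new functions are uniformly bounded and satisfy Assumptions 2 and 3.

Finally, choose $a_l\in W_l$ of norm $\bar\rho+2$, and put $o_l=a_1+\dots+a_l$. Let $\chi$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define $f^1=g^1(\cdot-o_1)$ and
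$$f^l(y,w)=g^l\big((y,w)-o_l\big)+\chi(\|w\|^2)f^{l-1}(y).$$
Then $f^l(y,0)=f^{l-1}(y)$, and the bounds persist with a larger constant. The run from $o_\ell$ is a translate of the run above. ∎

Every call in these examples ends at an exactly stationary point. The recursive steps thus satisfy the relative accuracy condition assumed in the analysis of [4], even in case (a).

### 4.4 Strongly convex hierarchies

For $q\ge2$, the correction in (2) cancels any quadratic added to $f^{l-1}$. Convexity of the lower level functions therefore gives no protection.

**Corollary 1.** *Let $q\ge2$, $\ell\ge2$ and $\theta=0$. For every small $\epsilon$ there is a hierarchy of strongly convex functions, with $f(x)=\frac12\|x\|^2$, on which the first iteration on level $\ell$ contains at least $c\epsilon^{-(\ell-1)(q+1)/q}$ iterations. The run recurses whenever (3) holds and minimizes every $M_k$ globally. The dimensions, the starting point and the constants in Assumptions 1 and 2 do not depend on $\epsilon$.*

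*Proof.* Take the cut-off functions $g^1,\dots,g^{\ell-1}$ of the construction with $\ell-1$ levels and starting parameter $\max\{\lambda,\gamma_2\lambda_0\}$. Add a level with space $X_{\ell-1}\oplus\mathbb R$ and function $\frac12\|x\|^2$. Start at $(y_0,0)$, with $y_0\in W_{\ell-1}$.

Let $y_1\in W_{\ell-1}$ minimize $Z(y)=\frac12\|y\|^2+\frac{\lambda_0}{p}\|y-y_0\|^p$. Choose $y_0$ so large that $\|y_1-y_0\|>2\bar\rho$. Let $\chi_1$ be a smooth cutoff equal to $1$ within distance $\bar\rho$ of $y_1$, and to $0$ beyond distance $2\bar\rho$. Set
$$f^{\ell-1}=\chi_1\,[g^{\ell-1}(\cdot-y_1)-Z],\qquad f^l=g^l\quad(l<\ell-1).$$

The first iteration is recursive, with lower level objective $f^{\ell-1}+Z$. This objective equals $Z$ near $y_0$, so the call begins with a Taylor step to $y_1$. Its value at $y_1$ is zero, which gives $\rho_k\ge1$. From there the call follows the intended run, translated by $y_1$.

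The lower level functions have uniformly bounded Hessians. Adding a large multiple of $\|\cdot\|^2$ to each makes them strongly convex and leaves (2) unchanged. ∎

## 5 A safeguarded recursion

By Theorem 1 and (6), allowing only a fixed number of successful iterations in each lower level call gives $O(\epsilon^{-(q+1)/q})$ iterations in total. However, it also cuts short the calls in which the lower level model is good. We instead let the allowance grow with the work that has been accepted, by a variant of the familiar doubling technique.

**Algorithm 2.** Run Algorithm 1 with the following additions. Each call receives a budget $b\ge1$, with $b=\infty$ on the highest level. It keeps two counters $U$ and $V$, both initially zero.

1. The call also returns as soon as $U\ge b$.
2. A recursive call is given the budget $\min\{1+V,\ b-U\}$.
3. After a successful iteration, both $U$ and $V$ increase by the number of Taylor steps that it retains.
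4. After an unsuccessful recursive iteration, $V$ is reset to zero.

The counter $U$ is the quantity studied in Section 3.2, and $U\le b$ by induction on the level. Each lower level call still makes a successful iteration, so Theorem 1 applies.

We claim that a call on level $l$ performs at most $C_lU$ iterations, including all those on lower levels. We may assume $U\ge1$, since otherwise there is no iteration. The iterations fall into three groups.

- By (6), there are at most $CU$ iterations on level $l$ itself.
- By induction, the accepted lower level calls contain at most $C_{l-1}U$ iterations.
- A rejected call contains at most $C_{l-1}(1+V)$ iterations. As $V$ is reset each time, its values at the rejections sum to at most $U$. The rejected calls thus contain at most $C_{l-1}(C+1)U$ iterations.

This proves the claim.

An accepted call that exhausts its budget either doubles $1+V$ or ends the calling minimization. Since $V\le U$, interruptions of accepted calls are rare. We have obtained the following result.

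**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\theta\ge0$. If $U$ is the number of Taylor steps retained by a run of Algorithm 2, then*
$$\sum_{l=1}^{\ell}N_l\le CU\le C\,(1+\Delta\epsilon^{-(q+1)/q}).$$
*In a call that retains $U'$ steps, any stretch of iterations without a rejected recursive step contains at most $1+\log_2(1+U')$ recursive calls that exhaust their budget.*

The order in $\epsilon$ is optimal among dimension-free bounds. Indeed, the lower level functions may be zero, and the lower bound of [5] then applies.

## 6 Conclusions

We have determined the worst-case number of iterations of MAR$q$ on every level. The retained steps obey the one-level bound, but the work in rejected calls is multiplied from one level to the next. With absolute tolerances this multiplies the exponent by $\ell$. The relative test reduces the loss to one logarithm per level for $q\le2$, whereas for $q\ge3$ a polynomial loss remains in high dimension. The budget rule removes the loss for every $q$ and needs no problem constants.

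We have not tracked the dependence of the constants on $\ell$. Our example for case (c) uses stationary points of the regularized Taylor models, as the method permits. The exact complexity of that case with globally solved subproblems remains open.

## Appendix A. Proof of Lemma 2

At the origin, (11) holds as soon as $H_l$ has zero Taylor polynomial there. Give every other marked point $x=(y,w)$ a scale $t(x)$, equal to $t_j$ if $w=w_j$ and to $\tau$ if $w=\nu w_1$. Put $t(0)=0$.

We first check that distinct marked points on level $l$ satisfy

$$\|x-x'\|\ge c\max\{t(x),t(x')\}.\tag{12}$$

There are four cases.

- On one track the scales are nondecreasing, and $\|w_i-w_j\|\ge t_j/A$ for $i<j$.
- Two marked points with the same component $w_j$ are at distance $\nu\mu t_j$.
- The $e_1$-coordinate of $w_j$ is $0$ or $\tau$, so $\|w_j-\nu w_1\|\ge\min\{\nu,1-\nu\}\tau$. This suffices when $t_j\le A\tau$. Otherwise the $e_0$-coordinate gives a distance of at least $t_j/A$.
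- Different tracks are orthogonal. The distance between their marked points is at least the larger norm of their $w$-components, and the preceding cases bound these norms from below.

For a marked point $x\ne0$, let $F_x(d)$ be the right-hand side of (11) minus $T_q(B\phi_l+Q)(x,d)$. By (P2),

$$F_x(d)=[\,v-B\phi_l(w)-B\pi_l(w)\,]+G(d)-E^l_{w_1,\hat\lambda}(x+d),$$

where $\hat\lambda$ is the starting parameter of the track.

The bracket is $O(t(x)^p)$ by (P2) and (P3). The derivatives of $G$ of order $i$ at zero are $O(t(x)^{p-i})$, because the vectors defining $G$ have length $O(t(x))$. The last term depends only on the coordinates along $e_1$ and $e_*^l$. At $x$, the first lies in $[0,\tau]$ and the second is zero. Its derivatives of order $i$ are therefore $O(\tau^{p-i})$, and $\tau\le t(x)$. Altogether,

$$\|\nabla^iF_x(0)\|\le C\,t(x)^{p-i},\qquad0\le i\le q.\tag{13}$$

By (12) and (P1), there is a constant $c'>0$ such that the closed balls of radius $c't(x)$ around the nonzero marked points are disjoint, avoid the origin, and have radius at most $1/4$. With $\chi$ as in Section 4.3, define

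$$H_l(z)=B\phi_l(z)+\sum_{x\ne0}\chi\!\left(\frac{\|z-x\|^2}{(c't(x))^2}\right)F_x(z-x),$$

where $\phi_l$ acts on the $W_l$-component of $z$.

Then (11) holds at all marked points, and the Taylor polynomial of $H_l$ at the origin is zero by (P2). By (13) and the Leibniz rule, the derivative of order $p$ of each summand is bounded by a constant independent of the dimension. The supports are disjoint and $\nabla^q\phi_l$ is Lipschitz, so $\nabla^qH_l$ is $C$-Lipschitz.

Finally, for small $\epsilon$ every marked point has $\|y\|\le\sqrt r<1/4$. The sum therefore vanishes wherever $\|y\|\ge1/2$. ∎
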